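# A Short Proof of the Optimality System for Control by $H^1$-Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract** Ito and Kunisch derived an optimality system for the control of a second order elliptic obstacle problem by an $H^1$-obstacle, as the limit of regularized systems. We give a short, self-contained proof of their theorem, based on a tangent line inequality for the penalty function and on Kato's inequality with test functions that need not vanish on the boundary. The derivatives of the state cost at the regularized solutions are assumed to be bounded in $L^q$, with $q\ge1$ and $q>n/2$. Two examples show that the theorem is false for the remaining exponents admitted by its original wording.

**Keywords** Obstacle control, optimality system, Moreau–Yosida regularization, Kato's inequality.

## 1 Introduction

This paper is concerned with the optimal choice of the obstacle $\psi$ in the variational inequality

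$$y\in V,\quad y\le\psi,\qquad \langle Ay-f,\phi-y\rangle\ge0\quad\text{for all }\phi\in V\text{ with }\phi\le\psi. \tag{1.1}$$

The setting is that of Theorem 1.1 of Ito and Kunisch [IK2]. Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. Put $V=H_0^1(\Omega)$ with $|v|_V=|\nabla v|_{L^2}$, $X=H^1(\Omega)$ with inner product $(\cdot,\cdot)_X$, and $H=L^2(\Omega)$ with inner product $(\cdot,\cdot)$. For $v,w\in X$ let

$$\sigma(v,w)=(a\nabla v,\nabla w)+(\vec b\cdot\nabla v,w)+(dv,w),$$

where the coefficients are bounded and measurable, $\operatorname{ess\,inf}a>0$ and $d\ge0$. We assume that for some $\omega>0$

$$\sigma(v,v)\ge\omega|v|_V^2\quad\text{for all }v\in V. \tag{1.2}$$

The operators $A,A^*:V\to V^*$ are given by $\langle Av,w\rangle=\langle A^*w,v\rangle=\sigma(v,w)$. Fix $f,\bar\lambda\in H$ with $\bar\lambda\ge0$. The set

$$U_{ad}=\{\psi\in X:\ \psi\ge0\text{ on }\partial\Omega,\ \ (f,v)-\sigma(\psi,v)\le(\bar\lambda,v)\text{ for all }0\le v\in V\}$$

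is closed and convex and contains $A^{-1}f$. Given $\alpha>0$ and $g\in C^1(V)$ bounded from below, the control problem is

$$(P)\qquad \min\ J(y,\psi)=g(y)+\frac\alpha2|\psi|_X^2\quad\text{subject to (1.1) and }\psi\in U_{ad}.$$

Optimality conditions for control through the source term were studied in [MP, IK1], and limits of smoothing methods for that problem are analyzed in [SW, AW]. The obstacle is the control in [AL], and, with $H^2$ regularity, in [BL, G]. For $H^1$-obstacles with free boundary values, the only proof of the theorem below that we know is the original one in [IK2].

To state the theorem we recall the regularization. For $c\ge1$ let

$$\operatorname{sgn}_c(t)=\min\big(1,(ct+\tfrac12)^+\big),\qquad \max\nolimits_c(0,t)=\int_{-\infty}^t\operatorname{sgn}_c(\tau)\,d\tau .$$

The second function is convex and $C^1$, vanishes at $-\frac1{2c}$, and is at least $\max(0,t)$. For $\psi\in X$ the equation

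$$Ay+\max\nolimits_c\big(0,\bar\lambda+c(y-\psi)\big)=f \tag{1.3}$$

has a unique solution $y=S_c\psi\in V$, since its left side is strongly monotone and Lipschitz continuous in $y$. The regularized problem is

$$(P_c)\qquad \min\ J(y,\psi)\quad\text{subject to (1.3) and }\psi\in U_{ad}.$$

With an obstacle $\psi_c$ and its state $y_c=S_c\psi_c$ we associate

$$\lambda_c=\max\nolimits_c\big(0,\bar\lambda+c(y_c-\psi_c)\big),\qquad s_c=\operatorname{sgn}_c\big(\bar\lambda+c(y_c-\psi_c)\big)\in[0,1].$$

By the Lax–Milgram theorem there is a unique $p_c\in V$ with

$$A^*p_c+\mu_c+g'(y_c)=0,\qquad \mu_c=c\,s_c\,p_c. \tag{1.4}$$

The left side of (1.3) is $C^1$ from $V\times X$ to $V^*$, because for small $\delta>0$ the function $\operatorname{sgn}_c$ is $\delta$-Hölder continuous and $X\subset L^{2+2\delta}(\Omega)$. By the implicit function theorem $S_c$ is differentiable, and $z=S_c'(\psi_c)\xi$ solves $Az+cs_cz=cs_c\xi$. Testing (1.4) with $z$ gives $\langle g'(y_c),z\rangle=-(\mu_c,\xi)$. Every solution of $(P_c)$ therefore satisfies

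$$\alpha(\psi_c,\chi-\psi_c)_X-(\mu_c,\chi-\psi_c)\ge0\quad\text{for all }\chi\in U_{ad}. \tag{1.5}$$

**Theorem 1.1** *Let $(y_c,\psi_c)$ solve $(P_c)$ for a sequence $c\to\infty$. Suppose that $\{g'(y_c)\}$ is bounded in $L^q(\Omega)$, where $q\ge1$ and $q>n/2$. Then there are a solution $(y,\psi)\in V\times U_{ad}$ of $(P)$ and elements $\lambda\in H$, $p\in V\cap L^\infty(\Omega)$, $\mu\in X^*\cap C(\bar\Omega)^*$ such that, along a subsequence,*

$$\begin{aligned}
(y_c,\psi_c)&\to(y,\psi)&&\text{strongly in }V\times X,\\
p_c&\to p&&\text{weakly in }V\text{ and weakly star in }L^\infty(\Omega),\\
\mu_c&\to\mu&&\text{weakly in }X^*\text{, hence in }V^*\text{, and weakly star in }C(\bar\Omega)^*.
\end{aligned}$$

*These limits satisfy*

$$\left\{\begin{array}{ll}
\text{(i)}& Ay+\lambda=f,\quad \lambda=\max(0,\lambda+y-\psi),\\
\text{(ii)}& A^*p+\mu+g'(y)=0\ \text{ in }V^*,\\
\text{(iii)}& \alpha(\psi,\chi-\psi)_X-\langle\mu,\chi-\psi\rangle\ge0\ \text{ for all }\chi\in U_{ad},\\
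\text{(iv)}& \mu(y-\psi)=0\ \text{ a.e. in }\Omega,\\
\text{(v)}& p\lambda=0\ \text{ a.e. in }\Omega,\\
\text{(vi)}& \sigma(p,p)+\langle g'(y),p\rangle\le0,\\
\text{(vii)}& \langle\mu,p\phi\rangle\ge0\ \text{ for all }0\le\phi\in W^{1,\bar q}(\Omega),\ \bar q>n.
\end{array}\right. \tag{1.6}$$

As in [IK2], the product in (iv) is defined by duality: the functional $\phi\mapsto\langle\mu,(y-\psi)\phi\rangle$ on $W^{1,\bar q}(\Omega)$ is represented by the zero function. Remark 3.1 gives a pointwise version. We have $(y-\psi)\phi\in X$ and $p\phi\in V$, except possibly when $n=1$ and $\bar q<2$. In that case both products are continuous, and $\mu$ acts on them as a measure.

**Remark 1.1** In [IK2] the condition on the exponent reads $q>\min(\frac n2,1)$, apparently a misprint for the maximum. Theorem 1.1 covers this range except for $n\ge3$, $1<q\le\frac n2$ and for $n=1$, $\frac12<q<1$. Section 4 shows that the original assertion is false in all of these cases. Thus we prove it for every exponent for which it is true.

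The proof rests on two inequalities.

The first, (2.1), says that the penalty function lies above its tangents. It bounds $\lambda_c$ and controls the three products $\lambda_c(y_c-\psi_c)$, $p_c\lambda_c$ and $\mu_c(y_c-\psi_c)$. In [IK2] each product has its own argument, and the last two use subdivisions of $\Omega$. The same consequence of convexity appears in [AW, Lemma 3.2], where it is applied, for a fixed obstacle, on the transition region of the penalty. We use it on all of $\Omega$, together with $y_c\le\psi_c$.

The second, (3.1), is Kato's inequality [K] up to the boundary, in the spirit of [BP]. We prove it directly, and it yields all the bounds on $p_c$ and $\mu_c$. In particular it bounds $|\mu_c|$ in $X^*$, which makes the limits in (iii) and (iv) immediate. This bound is not in [IK2], where $\mu_c$ converges only in $V^*$ and as a measure, although $\chi-\psi$ in (iii) need be neither continuous nor in $V$.

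We also dispense with the Hölder stability estimates for the state and with the separate existence proof for $(P)$. The proof of $y_c\le\psi_c$, the compactness of the states, and the use of norms to obtain strong convergence of $\psi_c$ are taken from [IK2]. The level set argument for the $L^\infty$ bound is classical [S, LU], and (vii) follows from the usual lower semicontinuity argument. Both are written out below.

## 2 Convergence of states and obstacles as $c\to\infty$

No $L^q$ hypothesis is made in this section. Put $\ell_c=\bar\lambda+\frac1{2c}$. Here and below we use that two functions in $X$ have the same gradient a.e. on the set where they agree.

**Theorem 2.1** *Let $\psi_c\in U_{ad}$ and $y_c=S_c\psi_c$.*

(a) *Almost everywhere in $\Omega$ we have $y_c\le\psi_c$ and*

$$\lambda_c+c\,s_c(\psi_c-y_c)\le s_c\ell_c. \tag{2.1}$$

(b) *If $\psi_c\to\psi$ weakly in $X$ as $c\to\infty$, then $y_c$ converges strongly in $V$ to the unique solution $y=:S\psi$ of (1.1). Moreover $\lambda_c\to\lambda$ weakly in $H$, where $0\le\lambda\le\bar\lambda$ and (1.6)(i) holds.*

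*Proof.* (a) The function $v=(y_c-\psi_c)^+$ lies in $V$, and $\lambda_c\ge\bar\lambda$ where $v>0$. By (1.3) and the definition of $U_{ad}$,

$$\sigma(v,v)=\sigma(y_c-\psi_c,v)\le(\bar\lambda-\lambda_c,v)\le0,$$

so $v=0$. Convexity gives $\max_c(0,t)\le(t+\frac1{2c})\operatorname{sgn}_c(t)$. For $t=\bar\lambda+c(y_c-\psi_c)$ this is (2.1).

(b) Both terms on the left of (2.1) are nonnegative. Hence

$$0\le\lambda_c\le\ell_c,\qquad 0\le\lambda_c(\psi_c-y_c)\le\ell_cs_c(\psi_c-y_c)\le\ell_c^2/c. \tag{2.2}$$

Take a subsequence with $\lambda_c\to\lambda$ weakly in $H$. The embeddings $X\subset H\subset V^*$ are compact, so $\psi_c\to\psi$ in $H$ and $y_c=A^{-1}(f-\lambda_c)\to y:=A^{-1}(f-\lambda)$ in $V$. In the limit, $y\le\psi$, $0\le\lambda\le\bar\lambda$ and $(\lambda,\psi-y)=0$. This gives (1.6)(i) and (1.1). By (1.2), problem (1.1) has at most one solution, so the whole sequence converges. $\square$

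**Theorem 2.2** *Every sequence of solutions $(y_c,\psi_c)$ of $(P_c)$ with $c\to\infty$ has a subsequence that converges strongly in $V\times X$ to a solution of $(P)$.*

*Proof.* For fixed $\chi\in U_{ad}$, minimality and Theorem 2.1 give

$$J(y_c,\psi_c)\le J(S_c\chi,\chi)\to J(S\chi,\chi).$$

Since $g$ is bounded from below, a subsequence of $\psi_c$ converges weakly in $X$ to some $\psi\in U_{ad}$. Then $y_c\to y=S\psi$ in $V$, and so $g(y_c)\to g(y)$. The choice $\chi=\psi$ yields $\limsup|\psi_c|_X\le|\psi|_X$, whence $\psi_c\to\psi$ strongly. For general $\chi$ we obtain $J(y,\psi)\le J(S\chi,\chi)$. $\square$

## 3 Proof of Theorem 1.1

Pass to the subsequence of Theorem 2.2. Then (1.6)(i) holds, and $h_c:=g'(y_c)\to g'(y)$ in $V^*$. Constants $C$ do not depend on $c$. Let $q'$ be the exponent conjugate to $q$. The conditions on $q$ imply $X\subset L^{q'}(\Omega)$, so $\int_\Omega|h_c||v|\le C|v|_X$ for all $v\in X$.

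**Kato's inequality.** We claim that

$$\sigma(v,|p_c|)+\int_\Omega|\mu_c|\,v\le\int_\Omega|h_c|\,v\qquad\text{for all }0\le v\in X. \tag{3.1}$$

The function $w_k=\min(kp_c^+,v)-\min(kp_c^-,v)$ belongs to $V$ whatever the trace of $v$ is. By (1.4),

$$\sigma(w_k,p_c)+(\mu_c,w_k)\le\int_\Omega|h_c|\,v .$$

Let $E_k=\{0<k|p_c|<v\}$. Outside $E_k$ the function $w_k$ equals $v$, $-v$ or $0$ according to the sign of $p_c$, so the integrands of $\sigma(w_k,p_c)$ and $\sigma(v,|p_c|)$ agree there. On $E_k$ we have $w_k=kp_c$, so the first integrand is bounded below by the integrable function $-v|\vec b||\nabla p_c|$. As $k\to\infty$ the sets $E_k$ decrease to a null set, and therefore $\liminf_k\sigma(w_k,p_c)\ge\sigma(v,|p_c|)$. Since $0\le\mu_cw_k\uparrow|\mu_c|v$, (3.1) follows.

**Bounds.** Taking $v=|p_c|$ in (3.1) gives

$$|p_c|_V^2+c\int_\Omega s_cp_c^2\le C. \tag{3.2}$$

With this bound, (3.1) applied to $|v|$ gives

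$$\int_\Omega|\mu_c||v|\le C|v|_X\qquad\text{for all }v\in X. \tag{3.3}$$

Thus $\mu_c$ is bounded in $X^*$ and, by the choice $v=1$, in $L^1(\Omega)$.

Next we show that $p_c$ is bounded in $L^\infty(\Omega)$. For $n=1$ this follows from (3.2). For $n\ge2$, the condition $q>n/2$ allows us to choose a finite $r>2q'$ with $V\subset L^r(\Omega)$. For $k\ge1$ put

$$v=(|p_c|-k)^+,\qquad m(k)=|\{|p_c|>k\}|,\qquad \Phi(k)=\int_\Omega v=\int_k^\infty m(t)\,dt.$$

Since $\sigma(v,|p_c|)\ge\sigma(v,v)+k\int_\Omega\vec b\cdot\nabla v$, (3.1) and Hölder's inequality yield $|v|_V\le C(m^{1/q'-1/r}+km^{1/2})$. Consequently

$$\Phi(k)\le Cm^{1-1/r}|v|_V\le Ck\,m^{\gamma},\qquad \gamma=1+\min\Big(\frac1{q'}-\frac2r,\ \frac12-\frac1r\Big)>1.$$

Put $\theta=1-1/\gamma$. As $\Phi'=-m$, we get $(\Phi^\theta)'(k)\le-\theta(Ck)^{\theta-1}$ for a.e. $k\ge1$ with $\Phi(k)>0$. By integration, $\Phi(k)>0$ implies

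$$C^{\theta-1}(k^\theta-1)\le\Phi(1)^\theta\le|p_c|_{L^1}^\theta .$$

By (3.2), such $k$ are bounded independently of $c$, which is the $L^\infty$ bound.

**Conditions (ii)–(v).** The bounds provide a subsequence along which $p_c$ and $\mu_c$ converge as stated, and $p_c\to p$ in $H$ and a.e. Since $\psi_c\to\psi$ strongly in $X$, (1.4) and (1.5) pass to the limit and give (ii) and (iii).

Multiply (2.1) by $|p_c|$ and use (3.2):

$$\int_\Omega\lambda_c|p_c|+\int_\Omega|\mu_c|(\psi_c-y_c)\le|\ell_c|_H\,|s_cp_c|_H\le Cc^{-1/2}.$$

Both integrals are nonnegative. The first tends to $\int_\Omega\lambda|p|$, which proves (v). The bound on the second, together with (3.3), gives

$$\int_\Omega|\mu_c||\psi-y|\le Cc^{-1/2}+C\,|(\psi-y)-(\psi_c-y_c)|_X\to0. \tag{3.4}$$

Every $\phi\in W^{1,\bar q}(\Omega)$ is bounded, so $\langle\mu,(y-\psi)\phi\rangle=\lim(\mu_c,(y-\psi)\phi)=0$. This is (iv).

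**Conditions (vi) and (vii).** Let $0\le\phi\in X\cap L^\infty(\Omega)$ and $e_c=p_c-p$. By dominated convergence $e_c\nabla\phi\to0$ in $L^2$, and hence $e_c\phi\to0$ weakly in $V$. From $\mu_cp_c\ge0$ and (1.4) we obtain

$$\begin{aligned}
(\mu_c,p\phi)\ge-(\mu_c,e_c\phi)
&=\sigma(e_c\phi,e_c)+\langle A^*p+h_c,e_c\phi\rangle\\
&=\int_\Omega a\phi|\nabla e_c|^2+o(1).
\end{aligned}$$

Thus $\langle\mu,p\phi\rangle\ge0$. This proves (vii) for $\bar q\ge2$. If $n=1$ and $\bar q<2$, approximate $\phi$ uniformly by nonnegative smooth functions. Finally, (vi) follows by testing (ii) with $p$ and taking $\phi=1$ in (vii). $\square$

**Remark 3.1** Condition (iv) also holds pointwise with respect to $|\mu|$. For $v\in C^1(\bar\Omega)$, weak star lower semicontinuity and (3.3) give

$$\int_{\bar\Omega}|v|\,d|\mu|\le\liminf\int_\Omega|\mu_c||v|\le C|v|_X .$$

The identity on $C^1(\bar\Omega)$ therefore extends to a bounded map $X\to L^1(|\mu|)$, which assigns values $|\mu|$-a.e. to the elements of $X$. By (3.3) and (3.4), the middle term is also at most $C|v-(\psi-y)|_X$. Letting $v\to\psi-y$ in $X$ shows that $y=\psi$ holds $|\mu|$-a.e. on $\bar\Omega$.

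## 4 Two examples

The following examples justify Remark 1.1 and are not needed for the proof. Note first that $(P_c)$ always has a solution. Indeed, minimizing sequences of obstacles are bounded in $X$, and strong monotonicity makes $S_c$ Lipschitz continuous from the norm of $H$ to that of $V$, so the direct method applies.

In both examples $A=-\Delta$, $\alpha=1$ and $g(y)=\exp(\pm\int_\Omega hy)$ for a function $0\le h\in V^*$. Then $g'(y)=\pm g(y)h$. By (2.2) the family $\{y_c\}_{c\ge1}$ is bounded in $V$, so $\{g'(y_c)\}_{c\ge1}$ is bounded in $L^q(\Omega)$ whenever $h\in L^q(\Omega)$. By Theorem 2.2, every weak cluster point of $(y_c,\psi_c)$ as $c\to\infty$ solves $(P)$.

**Example 1** ($n\ge3$, $1<q\le n/2$). Let $\Omega$ be the unit ball, $f=-1$ and $\bar\lambda=0$. With $L(x)=1-\log|x|$, the function $u=\log L$ lies in $V$ and is unbounded, and

$$h:=-\Delta u=\frac{n-2}{|x|^2L}+\frac1{|x|^2L^2}\in L^{n/2}(\Omega).$$

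Take $g(y)=\exp(-\int_\Omega hy)$. Since $\lambda\ge0$, every state of $(P)$ lies below $y^0=A^{-1}f=(|x|^2-1)/(2n)$. Also $0\in U_{ad}$ and $S0=y^0$. Hence $(y^0,0)$ is the only solution of $(P)$.

As $y^0$ is smooth and has no zero in $\Omega$, (1.6)(iv) forces $\mu=0$ in $V^*$. Then (1.6)(ii) gives $p=g(y^0)u$, which is not in $L^\infty(\Omega)$.

**Example 2** ($n=1$, $\frac12<q<1$). Let $\Omega=(0,1)$, $f=\bar\lambda=1$ and $h(x)=1/x$. Then $h\in L^q(\Omega)$, and $h\in V^*$ because $|v(x)|\le\sqrt x\,|v|_V$. Take $g(y)=\exp(\int_\Omega hy)$. Since $\lambda\le\bar\lambda=f$, every state of $(P)$ is nonnegative. Also $0\in U_{ad}$ and $S0=0$. Hence $(0,0)$ is the only solution of $(P)$, and its multiplier is $\lambda=1$.

Now (1.6)(v) forces $p=0$. Then (1.6)(ii) gives $\mu=-1/x$ in $V^*$, which is not a finite measure.
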